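# CONVERGENCE OF OPTIMAL ACTIONS IN AN UNKNOWN LINEAR PROCESS WITHOUT CONCAVITY

Claude

*Autonomous unpublished manuscript*

A Bayesian agent controls a linear regression with unknown coefficients and normal errors of known variance. Optimal actions are known to converge if expected reward is strictly concave. Under a standard integrability condition, we prove convergence without concavity when the prior has a density, the mean outcome has positive marginal utility, and either there are at most two regressors or the action set and reward are tame (for instance, semialgebraic). The result covers every asymptotically myopic policy. Examples show that optimal actions can oscillate without the density or the positive marginal utility. With six regressors and a twice continuously differentiable reward that is not tame, an asymptotically myopic policy can oscillate with probability close to one.

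## 1. INTRODUCTION

A steady state describes the long-run behavior of a learning agent only if her behavior settles down. Her beliefs settle down, because they form a martingale. Her actions need not, because the limit belief may leave her indifferent among several of them. The usual remedy is to assume that expected reward is strictly concave. This excludes increasing returns and profit functions with several peaks. We ask how far the assumption can be relaxed.

Kiefer and Nyarko (1989, Theorem 5.1) prove convergence of optimal actions in the linear regression model under strict concavity. Without concavity, Easley and Kiefer (1988) and Aghion, Bolton, Harris and Jullien (1991) show that limit points of the actions are optimal for the limit belief. That leaves open how many limit points there are. Results on settling on one action are available for bandits with finitely many independent arms (Rothschild 1974; Brezzi and Lai 2000). Cycles are known to occur when the model is misspecified (Nyarko 1991; Fudenberg, Romanyuk and Strack 2017).

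With one regressor the question is easy. By Theorem 4.2 of Kiefer and Nyarko, an agent whose actions do not converge learns the parameter. She can therefore oscillate only if the true parameter has two optimal actions. Kaji, Kandori and Yamamoto (2026a, b) go much further in this case, for normal priors and smooth payoffs. They show that at almost every regular parameter the actions converge and the limiting estimate of the slope is wrong.

With two or more regressors this reasoning fails. An agent can alternate between two actions, learn the mean outcome on the line through them, and learn little elsewhere. For any fixed line, a tie between its best actions has probability zero. But the line is chosen in response to the data, and it might be steered toward a tie.

We show that such steering is impossible with two regressors, for any compact action set and any continuous dependence of reward on the action. In higher dimensions it is impossible when the problem is tame, a condition met by polynomial and analytic specifications. The reason is a transversality theorem valid for every policy: the affine space on which the limit belief lives is almost surely not tangent to a given tame surface. Both results assume normal errors and a prior density. To our knowledge they are the first convergence theorems for this model with several regressors and a continuum of actions that do not assume a unique best action for each belief.

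We then show that the steering can really occur. With six regressors and a reward built from Whitney's (1935) function, a policy whose one-period sacrifices tend to zero can lead an agent with a normal prior to exact indifference. This policy is not claimed to be optimal. It shows that the property of optimal policies on which the convergence proofs rest, ours as well as Kiefer and Nyarko's, does not suffice in general.

Section 2 describes the model. Section 3 records the property of optimal policies that we need. Section 4 studies limit beliefs under arbitrary policies, and Section 5 gives the convergence theorems. Section 6 contains the examples. The longer proofs are in the Appendix.

## 2. THE MODEL: STRUCTURE, BELIEFS, POLICIES AND REWARDS

The action space $X$ is a compact subset of $\mathbb R^k$. Put $n=k+1$ and $\tilde x=(1,x)\in\mathbb R^n$. At date $t$ the agent chooses $x_t\in X$ and observes

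$$y_t=\alpha+\beta\cdot x_t+\varepsilon_t=\theta\cdot\tilde x_t+\varepsilon_t. \tag{2.1}$$

The parameter $\theta=(\alpha,\beta)$ has prior $\mu_0$. The shocks are independent $N(0,\sigma^2)$ variables, independent of $\theta$. The number $\sigma>0$ is known, so its value is a choice of units.

A *policy* specifies each action as a Borel function of earlier outcomes. Let $P$ be the resulting law of the parameter and the data. Let $F_t$ be generated by $y_1,\dots,y_t$, and let $\mu_t$ be the law of $\theta$ given $F_t$, for $t\le\infty$.

Given a utility function $u(x,y)$, define

$$U(x,m)=E\,u(x,m+\varepsilon_1),\qquad R(x,\theta)=U(x,\theta\cdot\tilde x),\qquad r(x,\mu)=\int R(x,\theta)\,\mu(d\theta).$$

A policy is *optimal* for the discount factor $\delta\in(0,1)$ if it maximizes $E\sum_t\delta^{t-1}R(x_t,\theta)$. We assume throughout:

(C.1) $U$ and $U_m=\partial U/\partial m$ are continuous on $X\times\mathbb R$. For some $q\ge0$, $|U_m(x,m)|\le C(1+|m|^q)$ and $\mu_0$ has a finite moment of order $q+1$.

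Since $U_m=\sigma^{-2}E[\varepsilon_1u(x,m+\varepsilon_1)]$, this holds with $q=0$ under Kiefer and Nyarko's assumptions of a bounded continuous utility and a prior with finite mean. Two further conditions are imposed only where stated.

(C.2) $\mu_0$ is absolutely continuous with respect to Lebesgue measure on $\mathbb R^n$.

(C.3) $U_m>0$ everywhere.

Condition (C.3) holds if $u$ is strictly increasing in $y$.

Our running example is a firm with sales $y$ and continuous cost $c(x)$, so that $u(x,y)=y-c(x)$. The cost need not be convex. When $c=0$ this is the Bayesian linear bandit.

## 3. OPTIMAL AND ASYMPTOTICALLY MYOPIC POLICIES

The current reward given up at date $t+1$ is

$$\ell_t=\max_{x\in X}r(x,\mu_t)-r(x_{t+1},\mu_t).$$

Call a policy *asymptotically myopic* if $\ell_t\to0$ almost surely. The following result is known in substance from the work cited above.

**THEOREM 3.1.** *Every optimal policy is asymptotically myopic. Under an asymptotically myopic policy, almost surely every limit point of $\{x_t\}$ maximizes $r(\cdot,\mu_\infty)$.*

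PROOF. The sequence $\rho_t=E\max_xr(x,\mu_t)$ is nondecreasing and has a finite limit $\rho_\infty$. After date $t$ the agent could repeat a maximizer of $r(\cdot,\mu_t)$ forever. Optimality therefore gives

$$\frac{\rho_t}{1-\delta}\le-E\ell_t+\sum_{s\ge0}\delta^s\rho_{t+s}.$$

Summing over $t$ yields $\sum_tE\ell_t\le(\rho_\infty-\rho_0)\sum_ss\delta^s<\infty$. Hence $\ell_t\to0$ almost surely.

Next, $R(\cdot,\theta)$ is an integrable random element of $C(X)$. By the convergence theorem for Banach-valued conditional expectations, $r(\cdot,\mu_t)\to r(\cdot,\mu_\infty)$ uniformly, almost surely. The second assertion follows. Q.E.D.

## 4. THE LIMIT OF THE POSTERIOR PROCESS

In this section the policy is arbitrary. Define

$$A_t=I+\sum_{s\le t}\tilde x_s\tilde x_s',\qquad \|v\|_t=(v'A_tv)^{1/2},\qquad W=\Big\{w\in\mathbb R^n:\sum_t(w\cdot\tilde x_t)^2<\infty\Big\}.$$

The random subspace $W$ consists of the directions in which only finitely much information is collected. Every limit point $x$ of the actions satisfies $\tilde x\perp W$. Thus $\dim W\le n-1$, and $\dim W\le n-2$ if the actions do not converge.

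**LEMMA 4.1.** *Under* (C.2), *$\mu_\infty(\theta+W)=1$ almost surely.*

This is the Bayesian embedding argument of Sternby (1977) and Kumar (1990). The next lemma holds on every path.

**LEMMA 4.2.** *Let $d=\dim W$. Let $E_t$ be the orthogonal projection onto the span of orthonormal eigenvectors for the $n-d$ largest eigenvalues of $A_t$, and let $\lambda_t$ be the least of these eigenvalues. Then $\lambda_t\to\infty$ and*

$$\eta_t:=\max\{\|E_tw\|_t:w\in W,\ |w|\le1\}\to0. \tag{4.1}$$

The norm $\|\cdot\|_t$ measures distance in standard errors. So (4.1) says that past actions fix $W$ to within a vanishing fraction of a standard error, while the position of $\theta+W$ is still uncertain by a full standard error.

To exploit this we need a class of sets of bounded complexity. An *o-minimal structure* is a collection of subsets of Euclidean spaces with three properties. It contains the semialgebraic sets. It is closed under finite unions, complements, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals.

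Fix one such structure. Call its members *tame*, and call a map tame if its graph is. The structure can be chosen to contain the restriction to a compact box of every function analytic near that box (van den Dries and Miller 1996).

Call a tame set $T\subset\mathbb R^n\times(\mathbb R^n\setminus\{0\})$ *conormal* if every tame map $s\mapsto(b(s),N(s))$ from an open interval into $T$ satisfies $N(s)\cdot b'(s)=0$ for all but finitely many $s$. An example is the set of pairs in which $b$ lies on a tame $C^1$ submanifold and $N$ is a nonzero normal vector at $b$.

**THEOREM 4.3.** *Assume* (C.2), *and let $T$ be conormal. Under any policy, almost surely there is no $(b,N)\in T$ with $b\in\theta+W$ and $N\perp W$. In particular, $\theta+W$ is almost surely transversal to any given tame $C^1$ submanifold of $\mathbb R^n$.*

For a nonrandom $W$ the last assertion is a form of Sard's theorem. The content of the result is that $W$ may be chosen adaptively. When the submanifold is a single point, it says that no policy can hold the mean outcome on a target with finite total squared error. This agrees with the logarithmically growing cost found by Lai and Robbins (1979).

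## 5. OPTIMIZATION AND LIMITING ACTIONS

By Theorem 3.1, the two theorems below apply to every optimal policy at every discount factor. The first needs no smoothness in the action and no structure on $X$.

**THEOREM 5.1.** *Assume* (C.2) *and* (C.3). *Under an asymptotically myopic policy, almost surely either $\{x_t\}$ converges or $1\le\dim W\le k-2$. In particular, if $k\le2$ the actions converge almost surely.*

For more regressors we use the following condition.

CONDITION (T). *$X$ is tame, and the restriction of $U$ to $X\times[-M,M]$ is tame for every $M$.*

Suppose that $X$ is semialgebraic and $u(x,y)$ is a finite sum of products $g_j(x)v_j(y)$. Condition (T) then holds if each $g_j$ is continuous and semialgebraic, or analytic near $X$, and each $v_j$ is continuous with polynomial growth. No smoothness of $v_j$ is needed, because $Ev_j(m+\varepsilon_1)$ is analytic in $m$.

**THEOREM 5.2.** *Assume* (C.2) *and* (T), *with any number of regressors. Under an asymptotically myopic policy, almost surely either $\{x_t\}$ converges or $U_m(x,\theta\cdot\tilde x)=0$ at every limit point $x$. In particular, under* (C.3) *the actions converge almost surely.*

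In the running example, the firm's actions converge for every continuous cost if it has two instruments. With any number of instruments they converge if the cost and the feasible set are semialgebraic.

The same conclusions hold, for Lebesgue-almost every $\theta$, if the firm acts as though its ridge regression estimate were the truth. That rule is myopic for a normal prior. Neither theorem says that the limit action is optimal for the true parameter.

## 6. EXAMPLES

The first two examples concern optimal policies, and each satisfies both $k\le2$ and (T).

*Example Without Positive Marginal Utility.* Let $X=\{-1,0,1\}$ and $u(x,y)=(1-x^2)\tanh y$. Take any nondegenerate normal prior and any $\delta\in(0,1)$. Here $U_m\ge0$, but (C.3) fails. We claim that under every optimal policy the actions almost surely fail to converge on $\{\alpha<0\}$.

Suppose that $x_t=\bar x$ from some date on. If $\bar x=0$, then $\alpha$ is learned and $r(0,\mu_\infty)<0=r(1,\mu_\infty)$, contrary to Theorem 3.1.

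If $\bar x=\pm1$, Lévy's zero-one law shows that the conditional expected discounted return from date $t+1$ on tends to zero. The normal posteriors converge to a normal law under which $\alpha$ has positive variance. Consider the plan of playing $-\bar x$ once, then a myopic action once, and then $\bar x$ forever. The first step costs nothing. Under the limit law it makes the posterior mean of $\alpha$ positive with positive probability. The plan's expected return thus has a positive limit, which contradicts optimality.

*Example Without a Prior Density.* Fix $\delta$ and a number $c>1+4\delta/(1-\delta)$. Let $X=\{(\pm1,0),(0,\pm1)\}$ and $u(x,y)=y-c|x^2|$, where $x^2$ is the second coordinate. Let $(\alpha,\beta_1)$ be uniform on $\{(0,0),(1,1),(1,-1)\}$. Independently, let $\beta_2=\pm(c+3)$ with equal probabilities. Condition (C.3) holds, and every possible parameter has a unique optimal action, namely $(0,\operatorname{sign}\beta_2)$.

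The first trial of $(0,\pm1)$ has expected reward at most $1-c$, and later rewards are at most 4. The actions $(\pm1,0)$ have nonnegative rewards. So an optimal policy never tries $(0,\pm1)$.

Suppose that $(\alpha,\beta_1)=(0,0)$ and the agent settles on $(1,0)$. In the limit she rules out $(1,1)$, while $(1,-1)$ keeps positive probability. Then $(-1,0)$ is strictly better, contrary to Theorem 3.1. The other case is symmetric. Hence the actions oscillate with probability at least $1/3$.

*Example Without Tameness.* The last example satisfies (C.1), (C.2) and (C.3).

**THEOREM 6.1.** *For every $\epsilon>0$ there is a problem with $k=6$, a box $X$, a nondegenerate normal prior and utility $y-c(x)$ with $c$ of class $C^2$, in which some asymptotically myopic policy has nonconvergent actions with probability at least $1-\epsilon$. The same is true with $c$ convex and Lipschitz instead of $C^2$.*

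The full-information optimum in this problem is almost surely unique, by Case 1 in the proof of Theorem 5.1. The indifference is created by learning. For asymptotically myopic policies, therefore, Condition (T) can be replaced neither by two continuous derivatives nor by weak concavity.

The six regressors have separate roles. One oscillates. Three are the arguments of a function whose critical values fill an interval, so that a tie is available for a whole interval of coefficients on the first regressor. The other two let the agent wait a long time near her limit action without learning the mean outcome at that action precisely. She can then adjust the limit action while collecting very little information about the three slopes.

## 7. CONCLUSION

With normal errors, a prior density and positive marginal utility of the outcome, concavity is not needed for optimal actions to converge, provided there are at most two regressors or the problem is tame. Neither the density nor positive marginal utility can simply be omitted. For asymptotically myopic policies, tameness cannot be omitted with six regressors.

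Two questions are left open for problems that are not tame. We do not know whether an asymptotically myopic policy can oscillate with three, four or five regressors. Nor do we know whether an exactly optimal policy can oscillate under (C.1)–(C.3) for some $k\ge3$.

## APPENDIX

*The Reference Measure.* Except in the proof of Theorem 6.1, take $\sigma=1$. Keep the policy fixed, and let $Q$ be the law of the parameter and the data when $\theta\sim N(0,I)$. Under (C.2), $P$ is absolutely continuous with respect to $Q$. Under $Q$, the law of $\theta$ given $F_t$ is $N(\theta_t,A_t^{-1})$, where $\theta_t$ is a martingale converging to some $\theta_\infty$.

*Tame Sets.* We use three standard facts (van den Dries 1998, Chapters 3, 6 and 7).

(F1) Tame sets are Borel. A set defined from tame sets by finitely many logical operations and quantifiers over real variables is tame.

(F2) A tame correspondence with nonempty values has a tame selection.

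(F3) Let $g(a,s)$ be a real tame function on a tame set, with $s\in\mathbb R$. There is an integer $p$ such that, for every $a$, the domain of $g(a,\cdot)$ can be partitioned into at most $p$ points and open intervals, with $g(a,\cdot)$ monotone and $C^1$ on each interval.

*Proofs.*

PROOF OF LEMMA 4.1. The matrices $A_t^{-1}$ decrease to a limit $\Sigma$. The inequality $w'A_tw\le C$ is equivalent to $ww'\preceq CA_t^{-1}$. It therefore holds for all $t$ exactly when $ww'\preceq C\Sigma$. Hence $W$ is the range of $\Sigma$.

By martingale convergence, the $Q$-law of $\theta$ given $F_\infty$ is $N(\theta_\infty,\Sigma)$. So $\theta\in\theta_\infty+W$ almost surely under $Q$, and thus under $P$. The affine space $\theta_\infty+W$ is $F_\infty$-measurable, so it has $\mu_\infty$-probability one. Q.E.D.

PROOF OF LEMMA 4.2. Since $A_t^{-1}\to\Sigma$ and $\Sigma$ has rank $d$, we have $\lambda_t\to\infty$. Take $w\in W$ and $s<t$, and put $v=E_tw$. Then

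$$\|v\|_t^2=w'A_tv=w'A_sv+w'(A_t-A_s)v\le|A_sw|\,|v|+\big(w'(A_t-A_s)w\big)^{1/2}\|v\|_t.$$

Because $|v|\le\lambda_t^{-1/2}\|v\|_t$, it follows that

$$\|E_tw\|_t\le\lambda_t^{-1/2}|A_sw|+\Big(\sum_{j>s}(w\cdot\tilde x_j)^2\Big)^{1/2}.$$

Let $t\to\infty$ and then $s\to\infty$. Applying the result to a basis of $W$ gives (4.1). Q.E.D.

The next lemma is a quantitative Sard estimate of the kind introduced by Yomdin (1983). We need it uniformly over affine changes of coordinates, so we give the proof.

Fix $d<n$ and put $j=n-d$. Let $\Phi:\mathbb R^n\to\mathbb R^j\times\mathbb R^d$ be an invertible affine map with linear part $(L_1,L_2)$. For $N\in\mathbb R^n$, define $(N_1,N_2)$ by the identity $N\cdot v=N_1\cdot L_1v+N_2\cdot L_2v$.

**LEMMA A.1.** *Let $T$ be conormal and $M>0$. Let $Z(\Phi,\eta)$ be the set of $\zeta\in\mathbb R^j$ for which some $(b,N)\in T$ satisfies*

$$\Phi(b)=(\zeta+e,g),\qquad|e|\le\eta,\qquad|g|\le M,\qquad|N_2|\le\eta|N_1|. \tag{A.1}$$

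*The standard normal measure of $Z(\Phi,\eta)$ is at most $C\eta$, where $C$ does not depend on $\Phi$ or $\eta$.*

PROOF. By (F1) and (F2), choose $b,N,e,g$ satisfying (A.1) as tame functions of $(\Phi,\eta,\zeta)$. Note that $N_1\ne0$. Let $Z_i$ be the part of $Z(\Phi,\eta)$ on which the $i$th coordinate of $N_1$ satisfies $|N_{1i}|\ge|N_1|/\sqrt j$. The sets $Z_1,\dots,Z_j$ cover $Z(\Phi,\eta)$.

A line parallel to the $i$th axis meets $Z(\Phi,\eta)$ in finitely many points and intervals. Since $T$ is conormal, at all but finitely many points of this intersection we have

$$0=N\cdot\partial_ib=N_{1i}+N_1\cdot\partial_ie+N_2\cdot\partial_ig.$$

At such points of $Z_i$, therefore,

$$j^{-1/2}\le|\partial_ie|+\eta|\partial_ig|. \tag{A.2}$$

By (F3), each coordinate of $e$ and $g$ has at most $p$ monotone pieces on the line, with $p$ independent of the line, $\Phi$ and $\eta$. So the integral of the right side of (A.2) is at most $2p\eta(j+dM)$. The line thus meets $Z_i$ in a set of length at most $2p\eta\sqrt j\,(j+dM)$. Apply Fubini's theorem to the product normal measure, and sum over $i$. Q.E.D.

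PROOF OF THEOREM 4.3. Fix $d<n$ and an integer $M$. Let $D$ be the set of paths on which $\dim W=d$, $\theta_t\to\theta_\infty$, and some $(b,N)\in T$ has $b\in\theta+W$, $N\perp W$ and $|b-\theta_\infty|<M$. It suffices to show that $D$ lies in a $Q$-null set.

On every path choose an $F_t$-measurable orthonormal eigenbasis of $A_t$, ordered by decreasing eigenvalue. Let $L_1v$ list the first $n-d$ coordinates of $v$ in this basis, each multiplied by the square root of its eigenvalue. Let $L_2v$ list the other coordinates unchanged. Put

$$\Phi_t(v)=\big(L_1(v-\theta_t),L_2(v-\theta_t)\big),\qquad\zeta_t=L_1(\theta-\theta_t).$$

Under $Q$, $\zeta_t$ is standard normal given $F_t$. By Lemma A.1,

$$Q\{\zeta_t\in Z(\Phi_t,\eta)\}\le C\eta. \tag{A.3}$$

Now consider a path in $D$. Lemma 4.2 gives $|L_1w|\le\eta_t|w|$ and $|L_2w|\ge(1-\eta_t)|w|$ for $w\in W$. Hence $\Phi_t(b)=(\zeta_t+e_t,g_t)$, where

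$$|e_t|\le\eta_t|b-\theta|\to0,\qquad|g_t|\le|b-\theta_t|<M\ \text{ for large }t.$$

For large $t$, $L_2$ maps $W$ onto $\mathbb R^d$. Since $N_1\cdot L_1w+N_2\cdot L_2w=0$ on $W$, we obtain $|N_2|\le\eta_t(1-\eta_t)^{-1}|N_1|$.

Thus, for every $\eta>0$, the path has $\zeta_t\in Z(\Phi_t,\eta)$ for all large $t$. By (A.3) and Fatou's lemma, $D$ has outer $Q$-probability at most $C\eta$. Let $\eta\to0$. Q.E.D.

PROOF OF THEOREM 5.1. We must exclude nonconvergence when $\dim W=0$ and when $\dim W=n-2\ge1$.

*Case 1: $\dim W=0$.* Here $\mu_\infty$ is point mass at $\theta$, so every limit point maximizes $R(\cdot,\theta)$. The function $\max_xR(x,\cdot)$ is locally Lipschitz. By (C.2) it is almost surely differentiable at $\theta$. Its gradient there equals $U_m(x,\theta\cdot\tilde x)\tilde x$ for every maximizer $x$. Since $U_m>0$ and the first coordinate of $\tilde x$ is 1, the maximizer is unique.

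*Case 2: $\dim W=n-2\ge1$.* Let $\Pi$ be the orthogonal projection onto $W$. For $\theta'\in\theta+W$ we have $|(\theta'-\theta)\cdot\tilde x|\le|\theta'-\theta|\,|\Pi\tilde x|$. By (C.1) and Lemma 4.1, there is almost surely an integer $\Lambda$ such that

$$|r(x,\mu_\infty)-R(x,\theta)|\le\Lambda|\Pi\tilde x|\qquad\text{for all }x\in X.$$

Limit points satisfy $\Pi\tilde x=0$. Theorem 3.1 therefore gives

$$\text{every limit point maximizes }R(x,\theta)-\Lambda|\Pi\tilde x|\text{ over }X. \tag{A.4}$$

Fix a coordinate $i$ and integers $\Lambda,\rho$. Choose $M$ such that $1/M\le U_m(x,\theta'\cdot\tilde x)\le M$ for $x\in X$ and $|\theta'|\le\rho$. Fix rationals $c_-<c_+$ and $\nu>0$ with

$$\kappa:=(c_+-c_-)/M-2M\nu>0.$$

Let $D$ be the event that $\dim W=n-2$, $|\theta|\le\rho$, (A.4) holds, and

$$c_--\nu<\liminf x_t^i<c_-,\qquad c_+<\limsup x_t^i<c_++\nu.$$

Up to a null set, countably many such events cover nonconvergence in Case 2. We may assume that the sets $X_-=\{x\in X:x^i\le c_-\}$ and $X_+=\{x\in X:x^i\ge c_+\}$ are nonempty.

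Let $\Pi_t$ project onto the last $n-2$ vectors of a measurable ordered eigenbasis of $A_t$. Define the $F_t$-measurable function

$$h_t(\theta')=\max_{X_+}\{R(x,\theta')-\Lambda|\Pi_t\tilde x|\}-\max_{X_-}\{R(x,\theta')-\Lambda|\Pi_t\tilde x|\}.$$

Let $c_t$ be the average of $x_1^i,\dots,x_t^i$, and put $S_t=\sum_{s\le t}(x_s^i-c_t)^2$. Let $v_t$ be the vector with $v_t\cdot\tilde x=x^i-c_t$ for all $x\in\mathbb R^k$. Put $\tau_t^2=\|v_t\|_t^2=1+c_t^2+S_t$.

We first show that $\tau_th_t(\theta)\to0$ on $D$. For real $a,b$,

$$\sum_{s\le t}\big(a+b(x_s^i-c_t)\big)^2=a^2t+b^2S_t.$$

Since $X$ is bounded, $S_t=O(t)$. By the minimax principle and $A_t\succeq I$, the second largest eigenvalue $\lambda_t$ is at least a constant times $\tau_t^2$. The projections $\Pi$ and $\Pi_t$ have equal rank, so Lemma 4.2 gives

$$\|\Pi-\Pi_t\|=\max_{w\in W,\,|w|=1}|E_tw|\le\eta_t\lambda_t^{-1/2}=o(1/\tau_t).$$

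Both $X_-$ and $X_+$ contain limit points. By (A.4), the two maxima in $h_t(\theta)$ would be equal with $\Pi$ in place of $\Pi_t$. Hence $\tau_th_t(\theta)\to0$.

We next show that small values of $\tau_th_t(\theta)$ are unlikely. Suppose $c_t\in[c_--\nu,c_++\nu]$, as is eventually true on $D$. Let $\theta'$ and $\theta''=\theta'+sv_t$, with $s>0$, have norm at most $\rho$. Let $x$ attain the maximum over $X_+$ at $\theta'$, and let $\hat x$ attain the maximum over $X_-$ at $\theta''$. The mean value theorem gives $m_1,m_2\in[1/M,M]$ with

$$h_t(\theta'')-h_t(\theta')\ge s\big[m_1(x^i-c_t)+m_2(c_t-\hat x^i)\big]\ge\kappa s. \tag{A.5}$$

The last step holds because the two differences are each at least $-\nu$ and their sum is at least $c_+-c_-$.

Let $G_t(\eta)$ be the event that $c_t\in[c_--\nu,c_++\nu]$, $|\theta|\le\rho$ and $|h_t(\theta)|\le\eta/\tau_t$. By (A.5), on each line parallel to $v_t$ this event confines the parameter $s$ to an interval of length $2\eta/(\kappa\tau_t)$. Under $Q$, given $F_t$ and the line containing $\theta$, that parameter is normal with variance $\tau_t^{-2}$. Hence $Q(G_t(\eta))\le\eta/\kappa$.

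For every $\eta>0$ we have $D\subset\liminf_tG_t(\eta)$. By Fatou's lemma, $D$ is $Q$-null and hence $P$-null. Q.E.D.

PROOF OF THEOREM 5.2. Say that $x\in X$ is *stationary* for $b\in\mathbb R^n$ if

$$R(z,b)\le R(x,b)+o(|z-x|)\qquad\text{as }z\to x\text{ in }X.$$

Write $R_\theta(x,b)=U_m(x,b\cdot\tilde x)\tilde x$. Let $T_M$ consist of the pairs $(b,N)$ with $|b|\le M$ and $N\ne0$ for which there are actions $x,\hat x$, both stationary for $b$, such that

$$R(x,b)=R(\hat x,b),\qquad N=R_\theta(x,b)-R_\theta(\hat x,b).$$

By (T) and (F1), $T_M$ is tame.

We show that $T_M$ is conormal. Take a tame curve $(b(s),N(s))$ in it. Use (F2) to choose tame $x(s)$ and $\hat x(s)$, and let $v(s)$ be their common reward. By (F3), all these functions are differentiable outside a finite set. At a point of differentiability, stationarity and the continuity of $R_\theta$ give

$$v(s+h)-v(s)\le h\,R_\theta(x(s),b(s))\cdot b'(s)+o(|h|).$$

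Both signs of $h$ are allowed, so $v'(s)=R_\theta(x(s),b(s))\cdot b'(s)$. The same holds for $\hat x$. Subtraction yields $N(s)\cdot b'(s)=0$.

Now let $b$ be the mean of $\mu_\infty$. By Lemma 4.1, $b\in\theta+W$. Let $x$ be a limit point. Then $\theta'\cdot\tilde x=b\cdot\tilde x$ for all $\theta'\in\theta+W$, so $r(x,\mu_\infty)=R(x,b)$. For $z\in X$ put $\Delta=(\theta'-b)\cdot(\tilde z-\tilde x)$, which has $\mu_\infty$-mean zero. Then

$$r(z,\mu_\infty)-R(z,b)=\int\big[U(z,b\cdot\tilde z+\Delta)-U(z,b\cdot\tilde z)-U_m(x,b\cdot\tilde x)\Delta\big]\mu_\infty(d\theta').$$

After division by $|z-x|$, the integrand tends to zero as $z\to x$ and is bounded by a constant times $1+|\theta'|^{q+1}$. The integral is therefore $o(|z-x|)$. Since $x$ maximizes $r(\cdot,\mu_\infty)$, it is stationary for $b$.

Suppose that there are distinct limit points $x,\hat x$ with $U_m(x,\theta\cdot\tilde x)\ne0$. Both are stationary for $b$, and $R(x,b)=R(\hat x,b)$. The vectors $(1,x)$ and $(1,\hat x)$ are linearly independent and orthogonal to $W$. So $N=R_\theta(x,b)-R_\theta(\hat x,b)$ is nonzero and orthogonal to $W$, and $(b,N)\in T_M$ for some integer $M$. By Theorem 4.3 this has probability zero. Q.E.D.

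PROOF OF THEOREM 6.1. Choose units so that $\sigma=2$. Write

$$x=(s,z,w)\in X=[-1,1]\times[0,1]^2\times[-4,4]^3,$$

and let $\beta=(\xi,\gamma,\omega)$ be the corresponding slopes. Hats denote posterior means.

*Step 1: The cost and the prior.* Whitney (1935) constructs a $C^2$ function on $\mathbb R^3$ that is not constant on an arc of its critical points. Cut it off away from the arc, and rescale its argument and values. For any $\lambda\in(0,1)$ this gives such a function $\psi$ whose Hessian has norm at most 1 and whose arc lies in $\{|w|\le\lambda\}$.

The values of $\psi$ on the arc form a nondegenerate compact interval $J$. For $\tau\in J$, let $\Omega(\tau)$ be the first point of the arc at which $\psi=\tau$. Set $\Omega=0$ off $J$. Then $\Omega$ is Borel. Define

$$c(s,z,w)=\tfrac12|w|^2+s\psi(w).$$

For $\tau\in J$, Taylor's theorem gives $|\psi(w)-\tau|\le\frac12|w-\Omega(\tau)|^2$. Therefore

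$$\tau s+\Omega(\tau)\cdot w-c(s,z,w)\le\tfrac12|\Omega(\tau)|^2,\quad\text{with equality whenever }w=\Omega(\tau). \tag{A.6}$$

Only (A.6) is used below. It remains true if $c$ is replaced by the convex Lipschitz function $\sup_{\tau\in J}\{\tau s+\Omega(\tau)\cdot w-\frac12|\Omega(\tau)|^2\}$, which gives the last assertion of the theorem.

Let $(\alpha,\gamma,\omega)$ be normal with identity covariance. Give $\alpha$ and $\omega$ mean zero, and give both coordinates of $\gamma$ a large negative mean. Let $\xi$ be independent of these and normal, centered at the midpoint of $J$, with small variance. By the martingale maximal inequality these choices can be made so that, under any policy, with probability at least $1-\epsilon/2$,

$$\hat\xi\in J\ \text{ and }\ \hat\gamma\le0\quad\text{at all dates}. \tag{A.7}$$

*Step 2: Updating.* The policy proceeds in rounds of four dates. Round $j$ uses the actions $(s,z_j,v_j+s'd_j)$ with $s,s'\in\{-1,1\}$. Averaging the four outcomes with the signs $s$, $s'$ and $1$ gives observations of

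$$\xi,\qquad\omega\cdot d_j,\qquad\alpha+\gamma\cdot z_j+\omega\cdot v_j \tag{A.8}$$

with independent standard normal errors. The remaining contrast is pure noise. After each round, $\xi$ is independent of the other coefficients under the posterior.

Put $\tilde z=(1,z)$ and $\iota=(1,0,0)$, and define

$$B_j=I+\sum_{i\le j}\tilde z_i\tilde z_i',\qquad H_j=\Big(\sum_{i\le j}v_i\tilde z_i'\Big)B_j^{-1}.$$

Let $S_j\succeq I$ be the inverse of the posterior covariance of $\omega$. Completing the square shows that, under the posterior, $(\alpha,\gamma)+H_j'\omega$ is independent of $\omega$. Write $v_j=H_{j-1}\tilde z_j+f_j$. The third observation in (A.8) is then $\omega\cdot f_j$ plus a normal variable that is independent of $\omega$ and has variance at least 1. Direct calculation also gives

$$H_j=H_{j-1}+f_j\tilde z_j'B_j^{-1}. \tag{A.9}$$

Define the gap $\Delta_j=\hat\omega_j-H_j\iota$, so that $\Delta_0=0$.

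For a standard normal $G$ we have $E|1+aG|^{1/2}=1-a^2/8+o(a^2)$ as $a\to0$. Fix $\kappa\in(0,1/3]$ and $\rho<1$ such that this expectation is at most $\rho$ for all $a\in[\kappa/\sqrt2,\kappa]$.

*Step 3: The policy.* We will choose nonrandom integers $0=j_0<j_1<j_2<\cdots$, with consecutive differences at least 2. Put $j_{-1}=0$ and $T_0=0$. For $m\ge1$, let $T_m$ be the conditional expectation of $\Omega(\xi)$ given the first $j_m-1$ observations of $\xi$ in (A.8). These observations are functions of $\xi$ and the shocks, so $T_m$ is defined on every path. Moreover, $T_m\to\Omega(\xi)$ almost surely.

In an *ordinary round*, $j_{m-1}<j<j_m$, set

$$z_j=\begin{cases}(1/m,0),&m\text{ odd},\\(0,1/m),&m\text{ even},\end{cases}\qquad f_j=0,\qquad d_j=\kappa S_{j-1}\Delta_{j-1}.$$

In the *correction round* $j=j_m$, set

$$z_j=0,\qquad d_j=0,\qquad f_j=(T_m-T_{m-1})/a_m,\quad\text{where }a_m=\iota'B_{j_m}^{-1}\iota\le1.$$

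By (A.9), $H_j\iota=T_m$ from round $j_m$ until the next correction.

Before round $j$, the agent abandons this program and acts myopically forever if either requirement in (A.7) has failed or if

$$\sum_{i\le j}\big(|f_i|^{1/2}+|\Delta_{i-1}|^{1/2}\big)>1. \tag{A.10}$$

While the program runs, $\sum|f_i|\le1$ and $\sum|\Delta_{i-1}|\le1$. So (A.9) gives $\|H_j\|\le1$. Since $S_j\preceq I+\sum_{i\le j}(f_if_i'+d_id_i')$, induction gives $\|S_j\|\le3$ and $|d_j|\le|\Delta_{j-1}|\le1$. All prescribed actions thus lie in $X$.

*Step 4: The corrections can be made small.* We have

$$\frac1{a_m}=\min_{g\in\mathbb R^2}\Big\{1+|g|^2+\sum_{j\le j_m}(1+g\cdot z_j)^2\Big\}.$$

Take $g=-(m,m-1)$ for odd $m$ and $g=-(m-1,m)$ for even $m$. The summands then vanish in all ordinary rounds after $j_{m-2}$, and every other summand is at most $m^2$. Hence

$$1/a_m\le K_m:=m^2(j_{m-2}+5).$$

This bound involves neither $j_{m-1}$ nor $j_m$. Put $\epsilon_m=E|T_m-\Omega(\xi)|^{1/2}$. Then

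$$F:=\sum_{m\ge1}E|f_{j_m}|^{1/2}\le\sqrt{5\lambda}+\sum_{m\ge1}\big(K_m^{1/2}+K_{m+1}^{1/2}\big)\epsilon_m.$$

The coefficient of $\epsilon_m$ is fixed before $j_m$ is chosen, and $\epsilon_m\to0$ as $j_m\to\infty$. So $F$ can be made as small as we wish by choosing first $\lambda$, then the prior, and then $j_1,j_2,\dots$ in turn.

*Step 5: The program is rarely abandoned.* In an ordinary round only the second observation in (A.8) is informative about $\omega$. The normal updating formula gives

$$\Delta_j=\Delta_{j-1}\bigg(1+\frac{\kappa G_j}{(1+d_j'S_{j-1}^{-1}d_j)^{1/2}}\bigg),$$

where $G_j$ is standard normal given the past. In a correction round, $H_j\iota$ moves by at most $|f_j|$, and the change in $\hat\omega$ has conditional second moment at most $|f_j|^2$.

Let $I_j$ indicate that round $j$ is played, and put $p_j=E[I_j|\Delta_j|^{1/2}]$, with $p_0=0$. Then

$$p_j\le\rho\,p_{j-1}\ \text{ in ordinary rounds},\qquad p_j\le p_{j-1}+2E|f_j|^{1/2}\ \text{ in correction rounds}.$$

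No two corrections are consecutive, so $\sum_jp_j\le4F/(1-\rho)$. By Markov's inequality, the probability of abandonment through (A.10) is at most $F+4F/(1-\rho)$. By Step 4 this can be made at most $\epsilon/2$. Together with (A.7), the program runs forever with probability at least $1-\epsilon$.

*Step 6: The limit.* When the program runs forever, $\Delta_j,d_j,f_j$ and $z_j$ tend to zero, and $H_j\iota\to\Omega(\xi)$. The actions therefore have exactly two limit points, $(\pm1,0,\Omega(\xi))$.

The posterior mean of the slopes converges almost surely. On this event its limit is $(\xi,\hat\gamma_\infty,\Omega(\xi))$, with $\xi\in J$ and $\hat\gamma_\infty\le0$. By (A.6), both limit points maximize $r(\cdot,\mu_\infty)$, so $\ell_t\to0$. When the program is abandoned, $\ell_t=0$ from some date on. The policy is thus asymptotically myopic. Q.E.D.
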